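# A Short Analysis of Hierarchical Clustering via Relaxed Representatives

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linkage method with relaxed representatives, a merged cluster keeps the representative of one of its two parts. Laber and Batista proposed two such methods, `CRM*` and `RMM*`, and proved that both are $O(\min\{k,\log n\})$-approximations for the maximum diameter and the $k$-center cost, for every $k$.

We give a simpler, self-contained proof, with constants that match or improve theirs. All the bounds in terms of $k$ follow from one observation about metric spaces: every point is surrounded by an empty annulus of small radius. For `RMM*`, this reduces the analysis to an induction with a single invariant.

## 1 Introduction

A linkage method clusters $n$ points by starting from singletons and repeatedly merging two clusters. After $n-k$ merges it holds a $k$-clustering. A basic question is how this clustering compares with the best one, given that the method chooses its merges without knowing $k$.

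Laber and Batista [6] answered this question for methods in which representatives are inherited. They considered a class $\mathcal{CRR}$ of relatives of centroid linkage, a particular member `CRM*` of that class, and a relative `RMM*` of minimax linkage [3].

Most of their analysis goes into the bounds that are linear in $k$. For $\mathcal{CRR}$, they recursively compress paths in a merge tree and sort the remaining vertices into three types. For `RMM*`, they split the execution into $2k$ phases, mark representatives in each phase, and track how many optimal clusters each cluster meets. We show that one short lemma replaces both constructions.

### 1.1 Contributions

Let $\mathtt{OPT}_{DM}(k)$ and $\mathtt{OPT}_{AV}(k)$ be the least maximum diameter and the least average diameter of a $k$-clustering. We reprove all the approximation guarantees of [6], namely its Theorems 3.4, 3.5 and 3.6. Table 1 lists the factors. Logarithms are binary.

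**Table 1:** Approximation factors.

| Method | Criterion | Factor in [6] | Factor proved here |
|---|---|---|---|
| any in $\mathcal{CRR}$ | maximum diameter | $6k$ | $2k$ |
| any in $\mathcal{CRR}$ | average diameter | $6k$ | $6k$ |
| `CRM*` | maximum diameter | $O(\log n)$ | $2\log n$ |
| `RMM*` | maximum diameter | $8k+2$ | $4k+2$ |
| `RMM*` | maximum diameter | $4\lceil\log(n-k)\rceil+2$ | $2\lfloor\log(n-k)\rfloor+2$ |

- **Bounds depending on $k$.** We do not follow the growth of the clusters. We fix one empty annulus around a point and check that the cluster of that point never crosses it. This is our main simplification.
- **Bounds depending on $n$.** Here the ideas are known and we only shorten the arguments. `CRM*` needs one induction without cases, and `RMM*` needs one recurrence without phases.

**Limitations.** The running times, the absence of inversions and the lower bounds in [6] are separate results, which we neither use nor reprove. Our linear bound for `RMM*` depends on representatives being inherited, so its proof does not cover the original minimax linkage.

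### 1.2 Related Work

**Bounds for linkage methods.** The only earlier proof of these guarantees that we know is the one in [6]. Its treatment of `RMM*` is modelled on the $O(k)$ analysis of minimax linkage by Arutyunova et al. [2]. The latter paper also obtains the factor $2k$ for single linkage, whose clusters are connected by short edges. The first row of Table 1 rests on the same connectivity property. For the average diameter we keep one idea from [6]: each reference cluster has at most one exceptional point, called a survivor there.

**Logarithmic bounds.** Our induction for `CRM*` condenses that of [6], and is a weighted form of the standard analysis of union by rank [8]. Our recurrence for `RMM*` is a form of the halving argument of Ackermann et al. [1, Lemma 10], which also underlies the logarithmic bounds in [2, 6].

**Choosing a radius.** Selecting a ball whose boundary cuts little is a familiar step in graph partitioning, as in region growing [7] and random-radius rounding [4]. Lemma 2.2 is an elementary statement of this kind. Our contribution is its use as an invariant for greedy linkage.

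## 2 Preliminaries

Let $(\mathcal X,d)$ be a metric space with $n$ points. Fix $1\le k<n$, since for $k=n$ all diameters are zero, and write
$$D=\mathtt{OPT}_{DM}(k).$$

Initially every point is an *active* cluster and is its own representative. A merge replaces two active clusters $A,B$, with representatives $c_A,c_B$, by $A\cup B$, and selects $c_A$ or $c_B$ to represent it. Thus a point that is a representative at some time has been one from the start. We consider only the first $n-k$ merges and denote the resulting $k$-clustering by $\mathcal C$. Ties may be broken arbitrarily.

**Notation.** Put $\mathtt{dmax}(p,A)=\max_{x\in A}d(p,x)$ and $\mathtt{cost}(A)=\mathtt{dmax}(c_A,A)$. The largest and the mean diameter of the clusters of $\mathcal C$ are $\texttt{max-diam}(\mathcal C)$ and $\texttt{avg-diam}(\mathcal C)$. We use three standard facts, the first of which is the pigeonhole argument familiar from [5].

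**Proposition 2.1.**

(a) *Among any $k+1$ points, two are at distance at most $D$.*

(b) *Every cluster $A$ has $\mathtt{diam}(A)\le 2\,\mathtt{cost}(A)$.*

(c) *Any two clusters $A,B$ satisfy $\mathtt{dmax}(c_A,A\cup B)\le\max\{\mathtt{cost}(A),\ d(c_A,c_B)+\mathtt{cost}(B)\}$.*

Part (a) holds because two of the points share a cluster of an optimal $k$-clustering. Parts (b) and (c) are the triangle inequality.

**Empty annuli.** The following lemma, proved in Appendix A, does not refer to any algorithm. The idea is that a set $P_i$ rules out only an interval of radii, of length at most $\mathtt{diam}(P_i)+w_i$.

**Lemma 2.2.** *Let $c\in\mathcal X$, let $P_1,\dots,P_m$ be nonempty subsets of $\mathcal X$, and let $w_1,\dots,w_m\ge0$ be widths. There is a radius $\rho$ with $0\le\rho\le\sum_i(\mathtt{diam}(P_i)+w_i)$ such that, for every $i$ and every $x\in P_i$,*
$$d(c,x)\le\rho+w_i\ \Longrightarrow\ d(c,x)\le\rho .$$

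Apply the lemma to a $k$-clustering of maximum diameter $D$, with all widths equal to $D$. It gives, for every point $c$, a radius $\rho\in[0,2kD]$ such that
$$d(c,x)\le\rho+D\ \Longrightarrow\ d(c,x)\le\rho\qquad\text{for all }x\in\mathcal X. \tag{1}$$

**The $k$-center cost.** For any choice of one representative from each cluster, the largest cost in a clustering is at least half its maximum diameter and at most its maximum diameter. A factor $\alpha$ for the maximum diameter therefore gives a factor $2\alpha$ for $k$-center. For the same reason we may ignore the final step of `CRM*` and `RMM*`, which recomputes representatives but changes no cluster.

## 3 Algorithms

### 3.1 The CRM* algorithm

A method belongs to $\mathcal{CRR}$ if it always merges two active clusters that minimize $d(c_A,c_B)$. It may keep either representative.

`CRM*` makes this choice using a number $\mathtt{ucost}$, which is zero for singletons. With the merged clusters named so that $\mathtt{ucost}(A)\ge\mathtt{ucost}(B)$, it keeps $c_A$ and sets
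$$\mathtt{ucost}(A\cup B)=\max\{\mathtt{ucost}(A),\ d(c_A,c_B)+\mathtt{ucost}(B)\}. \tag{2}$$

**Approximation bounds.** Before each merge there are at least $k+1$ representatives. By Proposition 2.1(a), every merge of a method in $\mathcal{CRR}$ has
$$d(c_A,c_B)\le D. \tag{3}$$

**Theorem 3.1.** *Every method in $\mathcal{CRR}$ satisfies*
$$\texttt{max-diam}(\mathcal C)\le 2k\,\mathtt{OPT}_{DM}(k)\quad\text{and}\quad\texttt{avg-diam}(\mathcal C)\le 6k\,\mathtt{OPT}_{AV}(k).$$

Each cluster is held together by the edges between merged representatives, and these edges are too short to cross an empty annulus. The proof is in Appendix B.1.

**Theorem 3.2.** `CRM*` *satisfies* $\texttt{max-diam}(\mathcal C)\le 2\log n\cdot\mathtt{OPT}_{DM}(k)$.

The reason is that (2) adds $d(c_A,c_B)$ only to the smaller of the two values. The proof is in Appendix B.2.

### 3.2 The RMM* algorithm

`RMM*` selects an ordered pair $(A,B)$ of distinct active clusters that minimizes $\mathtt{dmax}(c_A,A\cup B)$, merges them, and keeps $c_A$. That is, it creates the cheapest cluster available. By Proposition 2.1(c), if $A,B$ are *any* two distinct active clusters with $d(c_A,c_B)\le D$, then
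$$\text{the next cluster created has cost at most }\max\{\mathtt{cost}(A),\ D+\mathtt{cost}(B)\}. \tag{4}$$

**Theorem 3.3.** `RMM*` *satisfies*
$$\texttt{max-diam}(\mathcal C)\le\min\{4k+2,\ 2\lfloor\log(n-k)\rfloor+2\}\cdot\mathtt{OPT}_{DM}(k).$$

For the linear bound, take two nearby representatives that last until the final merge, and an empty annulus around one of them. While all costs are at most $\rho+D$, the annulus forces the cost of that representative's cluster to be at most $\rho$. This leaves exactly the slack that (4) needs to keep the next cost at most $\rho+D$. For the logarithmic bound, we apply (4) to two clusters that were not created recently. Both proofs are in Appendix C.

## A Proof of Lemma 2.2

Let $a_i$ and $b_i$ be the least and greatest distances from $c$ to a point of $P_i$. Then $b_i-a_i\le\mathtt{diam}(P_i)$. The implication can fail for a point of $P_i$ only if $\rho\in[a_i-w_i,\,b_i)$.

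Let $\rho$ be the least nonnegative number outside these intervals. It exists because they are finitely many, bounded, and open on the right. The intervals cover $[0,\rho)$, so $\rho$ is at most their total length, which is at most $\sum_i(\mathtt{diam}(P_i)+w_i)$. ∎

## B Proofs of Section 3.1

### B.1 Proof of Theorem 3.1

When a merge discards the representative $x$, call the retained representative its parent $p(x)$. The edges $\{x,p(x)\}$ form a spanning tree of each cluster, rooted at its representative. By (3), every edge has length at most $D$.

**Maximum diameter.** Let $c$ be any point of a cluster $C\in\mathcal C$, and take $\rho\le2kD$ as in (1). A tree neighbor of a point within distance $\rho$ of $c$ is within $\rho+D$ of $c$, and hence within $\rho$. Since the tree is connected, all of $C$ is within $\rho$ of $c$. As $c$ was arbitrary, $\mathtt{diam}(C)\le2kD$.

**Average diameter.** Let $O_1,\dots,O_k$ be a $k$-clustering of least average diameter, and put $S=\sum_i\mathtt{diam}(O_i)=k\,\mathtt{OPT}_{AV}(k)$. Note that $D\le\max_i\mathtt{diam}(O_i)\le S$.

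Call a non-root point $x\in O_i$ *exceptional* if $d(x,p(x))>\mathtt{diam}(O_i)$. Just before such a point is discarded, it is the only representative in $O_i$, since otherwise a closer pair would be available. So each $O_i$ has at most one exceptional point.

Let $C\in\mathcal C$ have root $c$ and $e(C)$ exceptional points. Apply Lemma 2.2 at $c$ to the sets $O_i$, with widths $\mathtt{diam}(O_i)$, together with the singletons of the exceptional points of $C$, with width $D$. This gives $\rho\le 2S+e(C)D$.

Every non-root $x\in C$ lies in a set of width at least $d(x,p(x))$. Hence $d(c,p(x))\le\rho$ implies $d(c,x)\le\rho$. Descending from the root, we get $\mathtt{cost}(C)\le\rho$. Since $\sum_Ce(C)\le k$, Proposition 2.1(b) gives
$$\texttt{avg-diam}(\mathcal C)\le\frac2k\sum_{C\in\mathcal C}\bigl(2S+e(C)D\bigr)\le4S+2D\le6S=6k\,\mathtt{OPT}_{AV}(k).\qquad∎$$

### B.2 Proof of Theorem 3.2

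By Proposition 2.1(b), it suffices to show that every cluster $C$ satisfies
$$\mathtt{cost}(C)\le\mathtt{ucost}(C)\le D\log|C|.$$
This holds for singletons. Let $C=A\cup B$ be as in (2), and assume it holds for $A$ and $B$. The first inequality follows from Proposition 2.1(c).

For the second, $\mathtt{ucost}(A)\le D\log|A|\le D\log|C|$. Also $\mathtt{ucost}(B)$, being the smaller of the two values, is at most both $D\log|A|$ and $D\log|B|$. By (3),
$$d(c_A,c_B)+\mathtt{ucost}(B)\le D+D\log\min\{|A|,|B|\}\le D\log|C|.\qquad∎$$

## C Proof of Theorem 3.3

By Proposition 2.1(b), it suffices to bound all costs by $(2k+1)D$ and by $(\lfloor\log(n-k)\rfloor+1)D$.

**Linear bound.** Among the $k+1$ representatives present before the last merge, choose two, $c$ and $c'$, with $d(c,c')\le D$. They represent distinct active clusters before every merge. Take $\rho\le2kD$ as in (1) for the point $c$.

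We claim that every cluster has cost at most $\rho+D$. This is true initially. Suppose it is true before some merge, and let $A$ and $B$ be the active clusters represented by $c'$ and $c$, respectively. Since $\mathtt{cost}(B)\le\rho+D$, (1) gives $\mathtt{cost}(B)\le\rho$. By (4), the next cluster has cost at most
$$\max\{\mathtt{cost}(A),\ D+\mathtt{cost}(B)\}\le\rho+D.$$
This proves the claim, and $\rho+D\le(2k+1)D$.

**Logarithmic bound.** Number the merges backwards, so that the last is merge $1$ and there are $k+j$ active clusters before merge $j$. Let $H_i$ be the largest cost of a cluster created by a merge numbered $i$ or higher, with $H_i=0$ for $i>n-k$.

Consider the active clusters before a merge $j\ge i$. Those of cost greater than $H_{2i}$ were created by merges numbered strictly between $i$ and $2i$, so there are at most $i-1$ of them. At least $k+1$ active clusters therefore have cost at most $H_{2i}$. Two of these have representatives within distance $D$, so by (4) merge $j$ creates a cluster of cost at most $H_{2i}+D$. Thus, for every $i\ge1$,
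$$H_i\le H_{2i}+D.$$
For $q=\lfloor\log(n-k)\rfloor+1$ we have $2^q>n-k$, and so $H_1\le H_{2^q}+qD=qD$. ∎
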